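# THE COMPUTATIONAL PRICE OF ADMISSIBILITY IN COMPOUND COMPACT GAUSSIAN SHIFT EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Majumdar (1992) obtained admissible and asymptotically optimal compound estimators of Gaussian shifts in a compact subset of a Hilbert space, and left their numerical evaluation open. We show that admissibility itself can be the obstacle to evaluation, whatever prior is used.

Let the parameter set be a Sobolev ellipsoid of rational smoothness $s>0$, with squared error loss. Call an estimator *feasible* if, on data from the model, it can be evaluated in randomized polynomial time to any prescribed inverse polynomial accuracy. There are admissible estimators with polynomially small regret, and there are feasible ones. Our main result is that an admissible and feasible estimator with polynomially small regret exists if and only if $\mathrm{NP}\subset\mathrm{BPP}$. Under the randomized exponential time hypothesis, the maximal regret of every admissible feasible estimator exceeds a fixed negative power of $\log n$ for infinitely many $n$. Conversely, an explicit full support hyperprior gives an admissible feasible estimator with regret $O((\log n)^{-s/3})$.

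The lower bounds hold on every compact set containing a positive multiple of a Sobolev ellipsoid. On the ellipsoid itself they already apply to evaluation with accuracy $n^{-1/2-\gamma}$, for any $\gamma>0$. The empirical Bayes problem behaves in the same way.

# CHAPTER 0
# INTRODUCTION

Section 1 sets up the statistical and computational problems. Section 2 discusses earlier work and summarizes the results. Section 3 fixes notation.

## 1. The compound problem and its numerical evaluation.

Let $H=\ell_2$ and let $\mu$ be the law of an iid standard normal sequence. For $\theta\in H$, the translate $P_\theta$ of $\mu$ has density $p_\theta(x)=\exp(\langle\theta,x\rangle-\|\theta\|^2/2)$. The parameter set $\Theta\subset H$ is compact, $M:=\sup_\Theta\|\theta\|$, and $\Omega$ is the set of probabilities on $\Theta$. The principal example is
$$\Theta_s:=\Big\{\theta:\sum_j j^{2s}\theta_j^2\le1\Big\},\qquad s>0\text{ rational}.$$
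For $\omega\in\Omega$, the mixture $P_\omega$ has density $p_\omega=\int p_\theta\,d\omega$. The component Bayes rule is $\tau_\omega=\int\theta p_\theta\,d\omega/p_\omega$, and its Bayes risk is $r(\omega)$.

In the compound problem we observe independent $X_\alpha\sim P_{\theta_\alpha}$, $1\le\alpha\le n$. An estimator $t=(t_1,\dots,t_n)$, with values in $H^n$, has risk
$$R_n(t,\underline\theta)=n^{-1}\sum_\alpha P_{\underline\theta}\|t_\alpha-\theta_\alpha\|^2 .$$
We use the same letter for a sequence of estimators, and call the sequence *admissible* if its members are admissible for all large $n$. With $G_n$ the empirical distribution of $\underline\theta$, the maximal *regret* is
$$D_n(t):=\sup_{\underline\theta\in\Theta^n}\,[R_n(t,\underline\theta)-r(G_n)].$$
Asymptotic optimality means $D_n(t)\to0$. We say that the regret is *polynomial* if $D_n(t)=O(n^{-\rho})$ for some $\rho>0$. Our lower bounds concern the smaller quantity
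$$\bar D_n(t):=\sup_\omega\Big[\int R_n(t,\cdot)\,d\omega^n-r(\omega)\Big]=\sup_\omega\,n^{-1}\sum_\alpha P_\omega^n\|t_\alpha-\tau_\omega(X_\alpha)\|^2 .$$
Here $\bar D_n\le D_n$ because $\int r(G_n)\,d\omega^n\le r(\omega)$.

An *algorithm* is a randomized Turing machine whose running time is polynomial in $n$. For some polynomial $T=T(n)$, it receives the first $T$ coordinates of each observation, clipped to $[-2^T,2^T]$ and rounded to $T$ binary places. It returns rational vectors $A_1,\dots,A_n\in\mathbb R^T\subset H$. It *evaluates $t$ to accuracy $\epsilon_n$* if, for all large $n$ and all $\underline\theta$,
$$n^{-1}\sum_\alpha E_{\underline\theta}\|A_\alpha-t_\alpha\|^2\le\epsilon_n^2 .$$
It does so *in the mean* if this inequality holds after integration against $\omega^n$, for every $\omega$. We call $t$ *feasible* if, for every $d$, some algorithm evaluates it to accuracy $n^{-d}$.

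The inclusion $\mathrm{NP}\subset\mathrm{BPP}$ says that 3-SAT has a bounded error randomized polynomial time algorithm. The randomized exponential time hypothesis (rETH; compare Impagliazzo and Paturi (2001)) excludes even a bounded error algorithm taking time $2^{o(N)}$ on formulas with $N$ variables.

## 2. Earlier work and a summary.

The search for compound rules that are both admissible and asymptotically optimal goes back to Robbins (1951). Bayes rules against mixtures of iid priors were shown to succeed for two states by Gilliland, Hannan and Huang (1976), for compact exponential families by Datta (1991), and for the present experiment by Majumdar (1992). In Remark 4.3 of his Chapter 1, Majumdar proposes Dirichlet hyperpriors with discrete base measures. He notes the Monte Carlo method of Kuo (1986) for the line, and poses the problem of numerical evaluation.

Later work has supplied rates in finite dimensions. Plug-in rules have nearly parametric regret (Jiang and Zhang (2009), Saha and Guntuboyina (2020), Chen and Wu (2026)). Cannella, Teh, Han and Polyanskiy (2026) give regret bounds for hierarchical Bayes rules in empirical Bayes problems. The closest statistical work is that of Ignatiadis and Kankanala (2026). For bounded real means they prove that a Dirichlet process rule has nearly optimal risk. They also show that it is admissible over $\mathbb R^n$, whereas the maximum likelihood plug-in rule is not. In these results admissibility comes at little cost.

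We find that the situation changes in infinite dimensions once computation is counted. On $\Theta_s$ we prove the following.

1. Any two of admissibility, feasibility and polynomial regret can be had together (Theorems 2.1, 2.2 and 3.1 of Chapter 2).
2. All three can be had together if and only if $\mathrm{NP}\subset\mathrm{BPP}$ (Corollary 2.1 of Chapter 2).
3. Under rETH, an admissible feasible estimator has regret at least $(\log n)^{-C(s+1)}$ infinitely often, with $C$ absolute (Theorem 5.1 of Chapter 1). Regret $O((\log n)^{-s/3})$ is attained by a feasible member of Majumdar's class (Theorem 2.1 of Chapter 2).

Three kinds of earlier hardness result should be distinguished from ours. Bayesian computation is hard when the model or prior is part of the input (Cooper (1990), Liu (2026)), but here the statistician chooses the prior. Some Gaussian mixture densities are hard to estimate by any method, under lattice assumptions (Bruna, Regev, Song and Tang (2021)), but here estimation is easy. The nearest analogues are the separations obtained by prescribing the form of the output (Pitt and Valiant (1988), Zhang, Wainwright and Jordan (2014)). We prescribe no form. The only requirement added to small regret is that the risk function cannot be improved.

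The lower bound rests on the following idea. An admissible estimator acts on each observation as the Bayes rule of some probability $\nu$ on $\Theta$, and small regret forces the moments of $\nu$ of degree at most four to be nearly correct. We arrange for these moments to force $\nu$ onto encodings of the solution of a system of equations. The encoding hides the solution so well that the data can be simulated without knowing it. Nevertheless, a higher moment of $\nu$ reveals the solution, and this moment can be recovered from values of the estimator.

The encoding adapts the secret sharing constructions of Ishai, Sahai and Wagner (2003) and Ishai, Kushilevitz, Ostrovsky and Sahai (2007). Broadbent and Grilo (2022) used local simulation to prove hardness of a consistency problem for marginals. Other borrowed devices are credited where they occur.

## 3. Notational conventions.

We write $Pf$ or $P(f)$ for an integral, and $\|\cdot\|_q$ for the $L_q$ norm under $\mu$ or its products. The sample with $X_\alpha$ deleted is $X^{(\alpha)}$. Constants $C$ may change from line to line and may depend on $\Theta$ and on fixed exponents, but not on sample sizes, instances or priors. Numbering is local to each chapter.

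# CHAPTER 1
# THE HARDNESS OF ADMISSIBLE ESTIMATION

Section 1 shows how values of a component Bayes rule control and reveal the moments of its prior. Section 2 identifies the form of an admissible estimator. Section 3 turns such an estimator into an equation solver, given a suitable prior, and Section 4 constructs two such priors. The lower bound [Theorem 5.1] follows in Section 5.

## 1. The Gaussian shift component.

Since $\mu(p_\theta^q)=\exp(q(q-1)\|\theta\|^2/2)$, Jensen's inequality gives
$$\sup_\omega\mu(p_\omega^q)<\infty\qquad\text{for every real }q.\tag{1.1}$$
Let $h_\kappa$ be the orthonormal Hermite basis of $L_2(\mu)$, indexed by finitely supported multi-indices. Then $P_\theta h_\kappa=\theta^\kappa/\sqrt{\kappa!}$. A polynomial $f(\theta)=\sum f_\kappa\theta^\kappa$ therefore has the unbiased estimator
$$f^\sharp:=\sum f_\kappa\sqrt{\kappa!}\,h_\kappa,\qquad P_\omega f^\sharp=\omega(f).$$
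We also use hypercontractivity (Janson (1997), Chapter 5): for a polynomial $F$ of degree $d$ and $q\ge2$,
$$\|F\|_q\le(q-1)^{d/2}\|F\|_2 .\tag{1.2}$$

**Lemma 1.1.** Let $\omega,\nu\in\Omega$ and $F\in L_6(\mu)$.

(i) $|P_\nu F-P_\omega F|\le C\|F\|_6\,(P_\omega\|\tau_\nu-\tau_\omega\|^2)^{1/2}$.

(ii) Let $a$ be a randomized $H$-valued map, bounded in norm by a constant depending only on $M$, with $P_\omega E\|a-\tau_\nu\|^2\le\epsilon^2\le1$. From $O(\epsilon^{-4})$ evaluations of $a$ and $F$ one can compute a variable $Y$ such that, with probability at least $0.99$,
$$|Y-\mu(1/p_\nu)\,P_\nu F|\le C\epsilon\|F\|_6 .$$

**Proof.** We use the rotation of Maurey and Pisier (see Pisier (1986)). Let $X,X'$ be independent with law $\mu$, and put
$$X_u=X'\cos u+X\sin u,\qquad\dot X_u=-X'\sin u+X\cos u .$$
For each $u$ these are again independent with law $\mu$. For bounded $g$ define
$$I_g=\int_0^{\pi/2}\langle g(X_u),\dot X_u\rangle\,du .$$
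Given $X_u$, the integrand is centered normal with variance $\|g(X_u)\|^2$. By the inequalities of Minkowski and Jensen, for $q\ge1$,
$$\|I_g\|_q\le C\|g\|_q,\qquad Ee^{qI_g}\le\exp(q^2\pi^2\sup\|g\|^2/8).\tag{1.3}$$
Hölder's inequality and (1.1) with exponent $-3$ give
$$\|g\|_{3/2}\le C(P_\omega\|g\|^2)^{1/2}.\tag{1.4}$$

We claim that
$$I_{\tau_\nu}=\log p_\nu(X)-\log p_\nu(X')\quad\text{a.s.}\tag{1.5}$$
For the projection $\nu_J$ of $\nu$ on the first $J$ coordinates this is the fundamental theorem of calculus, since $\tau_{\nu_J}=\nabla\log p_{\nu_J}$. Martingale convergence, applied to $p_\nu$ and $\int\theta p_\theta\,d\nu$, gives $p_{\nu_J}\to p_\nu$ and $\tau_{\nu_J}\to\tau_\nu$ a.s. The latter convergence is bounded, so (1.3) yields (1.5).

For (i), write
$$P_\nu F-P_\omega F=E\,F(X)\,[p_\nu(X)p_\omega(X')-p_\omega(X)p_\nu(X')].$$
By (1.5), the logarithms of the two products differ by $I_{\tau_\nu-\tau_\omega}$. Apply $|e^x-e^y|\le|x-y|(e^x+e^y)$ and then Hölder's inequality with exponents $6,3/2,6$. The assertion follows from (1.1), (1.3) and (1.4).

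For (ii), let $L=\lceil\epsilon^{-2}\rceil$ and draw $u_1,\dots,u_L$ independently and uniformly from $[0,\pi/2]$. Using fresh randomness in each call to $a$, put
$$\hat I_a=\frac{\pi}{2L}\sum_{i=1}^L\langle a(X_{u_i}),\dot X_{u_i}\rangle .$$
The bounds (1.3) hold for $\hat I$ for the same reasons as before. Hence $\|\hat I_a-\hat I_{\tau_\nu}\|_{3/2}\le C\epsilon$. Conditioning on $X,X'$ gives $\|\hat I_{\tau_\nu}-I_{\tau_\nu}\|_2\le CL^{-1/2}$.

The Hölder argument used for (i) now shows that the mean of $F(X)e^{\hat I_a}$ is within $C\epsilon\|F\|_6$ of
$$E\,F(X)\,p_\nu(X)/p_\nu(X')=\mu(1/p_\nu)\,P_\nu F .$$
Its standard deviation is at most $C\|F\|_6$. Let $Y$ be the average of $L$ independent copies and apply Chebyshev's inequality. //

## 2. The form of an admissible estimator.

The next lemma is the complete class argument of Wald (1950), followed by the deletion formula used by Datta (1991) and Majumdar (1992). The prior it produces need not be exchangeable.

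**Lemma 2.1.** If $t$ is admissible for a given $n$, there are Markov kernels $\nu_\alpha$, with values in $\Omega$, such that
$$t_\alpha=\tau_{\nu_\alpha(X^{(\alpha)})}(X_\alpha)\quad\text{a.s.},\qquad1\le\alpha\le n.\tag{2.1}$$

**Proof.** Projection on the ball of radius $M$ strictly reduces the loss wherever it changes the estimate. Since all $P_{\underline\theta}$ are equivalent, $\|t_\alpha\|\le M$ a.s. Bounded estimators have continuous risks, because $\theta\mapsto P_\theta$ is continuous in total variation.

Consider the continuous functions on $\Theta^n$ that majorize $R_n(t',\cdot)-R_n(t,\cdot)$ for some bounded $t'$. They form a convex set, by convexity of the loss. By admissibility, this set misses the open cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability $\xi$ on $\Theta^n$ under which all these functions have nonnegative integrals.

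Thus $t$ minimizes the $\xi$-Bayes risk among bounded estimators, and so equals the posterior mean a.s. Let $\nu_\alpha$ be the conditional law of $\theta_\alpha$ given $X^{(\alpha)}$ under $\xi$. Conditioning further on $X_\alpha$ gives (2.1). //

## 3. Solving equations with an admissible estimator.

A *system* is an equation $B(w,w)=e$, where $B$ is a bilinear map between finite dimensional spaces over the two element field. Its *size* is the number of unknowns plus the number of scalar equations. Since $w_i^2=w_i$, every set of quadratic equations over this field has this form. The following lemma is proved in the Appendix.

**Lemma 3.1.** From a system of size $v$ and an integer $k\ge2$ one can construct, in time polynomial in $v+k$, a polynomial $V_0\ge0$ of degree four on $\mathbb R^m$. Here $m\ge v+k$, $m$ is polynomially bounded in $v+k$, and the absolute values of the coefficients of $V_0$ sum to at most $76m$. Put $\delta=1/(100m)$. If the system has exactly one solution $w$, the following hold.

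(i) If $V_0(y)\le\delta^2$, there is $\bar y\in\{\pm1\}^m$ with $\max_j|y_j-\bar y_j|\le\delta$ and $\bar y_1\cdots\bar y_k=(-1)^{w_1}$.

(ii) There is a probability $Q$ on $\{\pm1\}^m\cap\{V_0=0\}$ whose marginal on any given set of fewer than $k$ coordinates can be sampled in time polynomial in $m$, without knowledge of $w$.

Until the end of Section 4, we fix such a system and the objects of Lemma 3.1.

**Proposition 3.1.** There is $c_0>0$, depending only on $M$, with the following property. Suppose that, for a given large $n$, $t$ is admissible and an algorithm evaluates it in the mean to accuracy $\epsilon_n=n^{-d}$, where $d>0$ is fixed. Suppose that $\omega\in\Omega$ and polynomials $V,f$ satisfy:

(P1) $V\ge0$ and $\omega(V)=0$.

(P2) $|f|\le2$ on $\Theta$, and $(-1)^{w_1}f\ge1/2$ on $\Theta\cap\{V\le\delta^2\}$.

(P3) In time polynomial in $n+m$, and without knowledge of $w$, one can evaluate $f^\sharp$ and sample from a law within total variation distance $0.05$ of $P_\omega^{n-1}$.

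(P4) $m^2\|V^\sharp\|_6\,\bar D_n(t)^{1/2}\le c_0$ and $\epsilon_n\|f^\sharp\|_6\le c_0$.

Then $w_1$ can be found with probability at least $2/3$ in time polynomial in $n+m$.

**Proof.** Fix an integer $K\ge2M$, and replace any output of norm greater than $K$ by $0$. This does not increase its distance from $t_\alpha$.

Choose $\alpha$ uniformly and let $Z\sim P_\omega^{n-1}$. Put $\nu=\nu_\alpha(Z)$. Let $a(x)$ be the $\alpha$-th output of the algorithm when $X^{(\alpha)}=Z$ and $X_\alpha=x$. By Lemma 2.1 and Markov's inequality, with probability at least $0.9$,
$$P_\omega\|\tau_\nu-\tau_\omega\|^2\le20\bar D_n(t),\qquad P_\omega E\|a-\tau_\nu\|^2\le20\epsilon_n^2 .\tag{3.1}$$
If $Z$ is drawn by (P3) instead, (3.1) has probability at least $0.85$. We draw $(\alpha,Z)$ once in this way and keep it fixed.

Assume (3.1). By (P1), (P4) and Lemma 1.1(i), for small enough $c_0$,
$$\nu(V)=P_\nu V^\sharp-P_\omega V^\sharp\le\delta^2/10 .$$
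Since $\nu$ is a probability and $V\ge0$, it follows that $\nu\{V>\delta^2\}\le1/10$. Then (P2) gives
$$(-1)^{w_1}P_\nu f^\sharp=(-1)^{w_1}\nu(f)\ge\frac9{20}-\frac2{10}=\frac14 .$$
Apply Lemma 1.1(ii) with $F=f^\sharp$. Since $\mu(1/p_\nu)\ge1$, (P4) implies that $Y$ has sign $(-1)^{w_1}$ with probability at least $0.99$. The overall probability of success exceeds $0.8$.

Only polynomially many coordinates of any sequence are used, and only these need be sampled. Real operations, here and in the samplers of Section 4, are carried out to polynomially many digits. The discontinuous operations are the rounding of inputs and the comparisons made in sampling. They act on variables with polynomially bounded densities, so with enough digits the chance that any outcome changes is negligible. //

## 4. Two planted priors.

The first construction is fitted to the ellipsoid and requires only modest accuracy.

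**Proposition 4.1.** Let $\Theta=\Theta_s$, $0<\gamma\le1/2$ and $\epsilon_n=n^{-1/2-\gamma}$. Put
$$J=m^{\lceil2/(\gamma s)\rceil},\qquad c=J^{-s},\qquad n=\lfloor(mc)^{-2k}\rfloor .$$
If $\bar D_n(t)\le Cm^{-24(s+1/\gamma)}$ and $m$ is large, then (P1)–(P4) can be satisfied.

**Proof.** We have
$$m^{-s-2/\gamma}\le c\le m^{-2/\gamma}\le m^{-4},\qquad m^{6k}\le2n,\qquad c^{-k}\le2n.\tag{4.1}$$
Define
$$c_j=(J+j)^{-s}\frac{\sqrt{k-1}}{k}\quad(j\le k),\qquad c_j=\frac{(J+j)^{-s}}{\sqrt{km}}\quad(k<j\le m).$$
Then $2^{-s}c/m\le c_j\le c$ and $\sum_j(J+j)^{2s}c_j^2\le1$.

Draw $y\sim Q$, put $\theta_{J+j}=c_jy_j$ for $j\le m$, and set the other coordinates to zero. Let $\omega\in\Omega$ be the law of $\theta$. With $y_j(\theta):=\theta_{J+j}/c_j$, put
$$V(\theta)=V_0(y(\theta)),\qquad f(\theta)=y_1(\theta)\cdots y_k(\theta).$$
Condition (P1) is immediate.

*Verification of (P2).* On $\Theta_s$ we have $k^{-1}\sum_{j\le k}y_j(\theta)^2\le(1-1/k)^{-1}$. The inequality of the arithmetic and geometric means gives $|f|\le(1-1/k)^{-k/2}\le2$. Where $V\le\delta^2$, Lemma 3.1(i) gives $(-1)^{w_1}f\ge(1-\delta)^k\ge1/2$.

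*Verification of (P4).* The bound on the coefficients of $V_0$ gives $m^2\|V^\sharp\|_6\le Cm^7c^{-4}$. The first inequality follows, since $14+8(s+2/\gamma)<24(s+1/\gamma)$.

Next, $f^\sharp=\prod_{j\le k}x_{J+j}/c_j$, so $\|f^\sharp\|_6\le(2^{s+1}m/c)^k$. By (4.1),
$$\epsilon_n\le2(mc)^{(1+2\gamma)k}\le2(c/m^2)^k .$$
Hence $\epsilon_n\|f^\sharp\|_6\le2(2^{s+1}/m)^k$, which tends to zero.

*Verification of (P3).* Let $P^\circ$ be the mixture obtained when $y$ is uniform on $\{\pm1\}^m$. Under $P^\circ$, the variables $u_j=\tanh(c_jx_{J+j})$ are independent and symmetric, with second moments at most $2c^2$. Writing $u^S=\prod_{j\in S}u_j$, we have
$$g:=\frac{dP_\omega}{dP^\circ}=Q\prod_{j\le m}(1+y_ju_j)=\sum_SQ(y^S)\,u^S .$$
For $0<|S|<k$, use Lemma 3.1(ii) to estimate $Q(y^S)$ by a sample mean $q_S$. By (4.1), polynomial time in $n$ suffices to make all errors at most $c^k$ with probability $0.99$. Assume that this has happened, and put $\tilde g=1+\sum_{0<|S|<k}q_Su^S$. Orthogonality gives
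$$P^\circ(g-\tilde g)^2\le\sum_{i\ge k}(2mc^2)^i+c^{2k}\sum_{i\ge1}(2mc^2)^i\le3(2mc^2)^k .$$

Let $\mathcal E=\{\max_{j\le m}|x_{J+j}|\le m^2\}$. On $\mathcal E$ we have $\sum|u_j|\le1/m$, and hence $|\tilde g-1|\le1/2$. Let $g^*$ equal $\tilde g$ on $\mathcal E$ and $1$ elsewhere. By symmetry under sign changes, $g^*$ is a probability density with respect to $P^\circ$. It takes values in $[1/2,3/2]$, so it can be sampled by rejection.

The same symmetry gives $P_\omega(\mathcal E^c)=P^\circ(\mathcal E^c)\le2me^{-(m^2-1)^2/2}$. Therefore
$$nP^\circ(\sqrt g-\sqrt{g^*})^2\le2nP^\circ(g-\tilde g)^2+2nP^\circ(\mathcal E^c)\le6(2/m)^k+4nme^{-(m^2-1)^2/2}.$$
This tends to zero because $\log n\le Cm\log m$. Its square root bounds the total variation distance between the $(n-1)$-fold products. //

The bound $|f|\le2$ used the shape of $\Theta_s$. The second construction assumes nothing about the outer shape of $\Theta$. Its sampler uses the reduction of noisy observations to random probes due to Duc, Dziembowski and Faust (2014).

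**Proposition 4.2.** Let $\Theta\supset b\Theta_s$, with $b\in(0,1]$ rational and $s$ a positive integer. Put $n=\lfloor k^{k/4}\rfloor$. There is $d=d(\Theta)$ such that, if $\bar D_n(t)\le Cm^{-8s-17}$ and $k$ is large, then (P1)–(P4) can be satisfied with $\epsilon_n=n^{-d}$.

**Proof.** Put $\beta=b/(2k)$ and $c=b(2m)^{-s-1}$. For $y\sim Q$, set
$$\theta_1=\beta\sum_{j\le k}y_j,\qquad\theta_{1+j}=cy_j\quad(j\le m),$$
with the other coordinates zero. This point lies in $b\Theta_s$. Let $\omega$ be its law. With $y_j(\theta):=\theta_{1+j}/c$, the polynomial
$$V(\theta)=V_0(y(\theta))+\Big(\theta_1/\beta-\sum_{j\le k}y_j(\theta)\Big)^2$$
satisfies (P1). Also $m^2\|V^\sharp\|_6\le Cm^4c^{-4}$, which gives the first part of (P4).

Let $f_0(\theta)=\cos(\frac\pi2(k-\theta_1/\beta))$. For signs $\bar y_j$ we have $\bar y_1\cdots\bar y_k=\cos(\frac\pi2(k-\sum_{j\le k}\bar y_j))$. Where $V\le\delta^2$, Lemma 3.1(i) gives $|\theta_1/\beta-\sum_{j\le k}\bar y_j|\le(k+1)\delta$, and so $(-1)^{w_1}f_0\ge0.9$.

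Put $\lambda=\pi k/b$, and let $L$ be a fixed integer multiple of $k$ with $L\ge4e\lambda M$. Let $f$ be the Taylor polynomial of $f_0$ at $0$ of degree $L-1$. On $\Theta$ we have $|f-f_0|\le(e\lambda M/L)^L\le1/4$, which proves (P2). By (1.2),
$$\|f^\sharp\|_6\le L(3\lambda)^L\le k^{Ck}\le n^{d-1}$$
for a suitable $d$. This proves the rest of (P4).

For (P3), represent the first coordinate of an observation as a sum of variables with laws $N(\beta y_j,1/k)$, $j\le k$, independent given $y$. Apart from pure noise coordinates, the observation is then a function of $m$ conditionally independent Gaussian blocks. The $j$-th block has law $K_j^+$ or $K_j^-$, according to the sign of $y_j$. The total variation distance $v_j$ between these laws is at most $\beta\sqrt k+c$ for $j\le k$, and at most $c$ otherwise. Thus $\sum v_j\le\sqrt k$ for large $k$.

Write $K_j^\pm=(1-v_j)K_j^0+v_j\tilde K_j^\pm$, where $(1-v_j)K_j^0=K_j^+\wedge K_j^-$. Each of these laws can be sampled by rejection in polynomial time. Form a set $S$ by including each $j$ independently with probability $v_j$. Draw the blocks outside $S$ from $K_j^0$. If $|S|<k$, obtain $(y_j)_{j\in S}$ from Lemma 3.1(ii) and draw the remaining blocks from $\tilde K_j^{y_j}$.

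This simulation is exact unless $|S|\ge k$, an event of probability at most $(\sum v_j)^k/k!\le(e/\sqrt k)^k$. Since $n(e/\sqrt k)^k\to0$, (P3) follows. //

## 5. The lower bound.

**Theorem 5.1** (Main Result). Let $t$ be admissible, and assume one of the following.

(A) $\Theta=\Theta_s$, and an algorithm evaluates $t$ in the mean to accuracy $n^{-1/2-\gamma}$, for some $\gamma\in(0,1/2]$.

(B) $\Theta$ is compact and contains $b\Theta_s$ for some $b,s>0$, and $t$ is feasible.

Then:

(i) If $\bar D_n(t)=O(n^{-\rho})$ for some $\rho>0$, then $\mathrm{NP}\subset\mathrm{BPP}$.

(ii) Under rETH, $\limsup_n(\log n)^{C^*}\bar D_n(t)=\infty$. In case (A), $C^*$ is an absolute multiple of $s+1/\gamma$. In case (B), it depends only on $s$.

Both assertions remain true with $D_n$ in place of $\bar D_n$.

**Proof.** Consider a 3-SAT formula with $N$ variables and no repeated clauses. The theorem of Valiant and Vazirani (1986) gives a randomized polynomial time map from formulas to Boolean circuits with the following property. An unsatisfiable formula gives an unsatisfiable circuit. A satisfiable formula gives, with probability at least $1/(8N)$, a circuit with exactly one satisfying input.

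Introducing an unknown for each gate turns the circuit into a system with the same number of solutions. We may assume that its size is at least $N$. Proposed solutions can be checked, and computations can be stopped at a time limit. By repetition and renumbering, it therefore suffices to find $w_1$ with probability $2/3$ when the solution $w$ is unique.

For $k\le N$, Lemma 3.1 gives $N\le m\le N^{C_1}$ with $C_1$ absolute. In case (B), decrease $b$ and increase $s$ so that Proposition 4.2 applies. Put $\sigma=24(s+1/\gamma)$ in case (A) and $\sigma=8s+17$ in case (B). By Propositions 3.1, 4.1 and 4.2, we can find $w_1$ in time polynomial in $n+m$, for large $N$, provided that
$$\bar D_n(t)=O(N^{-C_1\sigma})\tag{5.1}$$
and, in case (B), $k\to\infty$. It remains to choose $k$.

For (i) in case (A), take a constant $k\ge2$ with $6k\rho\ge C_1\sigma$, and use (4.1). In case (B), take the least $k$ with $n^\rho\ge N^{C_1\sigma}$. In both cases (5.1) holds and $n$ is polynomially bounded in $N$. Hence 3-SAT belongs to BPP.

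For (ii), put $C^*=2C_1\sigma$ and suppose that $\bar D_n(t)=O((\log n)^{-C^*})$. Take $k=\lceil\sqrt N\rceil$. In both constructions, for large $N$,
$$\sqrt N\le\log n\le C\sqrt N\log N .$$
The left inequality gives (5.1). The right one shows that 3-SAT is decided in time $2^{o(N)}$, contrary to rETH. //

**Remark 5.1** (Plug-in rules). Admissibility was used only through (2.1). The theorem therefore covers every rule that estimates the prior from the other observations, by a probability on $\Theta$, and then applies its Bayes rule. In the language of Efron (2014), it limits leave-one-out $g$-modeling. Section 3 of Chapter 2 shows that $f$-modeling escapes this limit.

# CHAPTER 2
# ESTIMATORS WITH TWO OF THE THREE PROPERTIES

Throughout this chapter $\Theta=\Theta_s$, so that $M=1$. Section 1 gives a quantitative form of Majumdar's consistency theorem. Section 2 applies it to two hyperpriors and proves the converse of Theorem 5.1(i) of Chapter 1. Section 3 treats a series estimator.

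## 1. A rate for the posterior mixtures.

For a hyperprior $\Lambda$ on $\Omega$, let $t^\Lambda$ be the Bayes estimator against $\int\omega^n\,d\Lambda$. We use three facts from Sections 2 and 5 of Chapter 1 of Majumdar (1992). First, $t^\Lambda$ is admissible, being a unique Bayes rule. Second, $t_\alpha^\Lambda=\tau_{\hat\omega}(X_\alpha)$, where $\hat\omega$ is the posterior mean of $\omega$ given $X^{(\alpha)}$. Third, if all $t_\alpha$ take values in the unit ball, then
$$D_n(t)\le4\sup_{\underline\theta}\,n^{-1}\sum_\alpha P_{\underline\theta}\|t_\alpha-\tau_{G_n}(X_\alpha)\|.\tag{1.1}$$

Gradients are taken termwise in Hermite expansions. Thus $\|\nabla F\|_2^2=\sum|\kappa|F_\kappa^2$ for $F=\sum F_\kappa h_\kappa$, and $\nabla p_\omega=p_\omega\tau_\omega$.

**Lemma 1.1.** For $0<\eta<1$, uniformly in the parameters and priors,
$$\|p_\theta-p_{\theta'}\|_2\le C\|\theta-\theta'\|,\qquad P_\nu\log(p_\nu/p_\omega)\le C\|p_\nu-p_\omega\|_2,$$
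$$P_\theta\|\tau_\omega-\tau_\nu\|\le C\|p_\omega-p_\nu\|_1^{1-\eta}.$$

**Proof.** We use (1.1) of Chapter 1 throughout. The first bound follows by differentiating $p_\theta$ along a segment. The second follows from $\log x\le x-1$ and the Cauchy–Schwarz inequality.

Put $F=p_\omega-p_\nu$. Since $\tau_\omega-\tau_\nu=(\nabla F-F\tau_\nu)/p_\omega$, the left side of the third bound is at most $C(\|\nabla F\|_2+\|F\|_2)$. As $\sum_{|\kappa|=i}F_\kappa^2\le4/i!$, Hölder's inequality gives $\|\nabla F\|_2\le C\|F\|_2^{1-\eta/2}$. Interpolation between $L_1$ and a sufficiently high $L_q$ gives $\|F\|_2\le C\|F\|_1^{1-\eta/2}$. //

Put $s'=\lceil s\rceil+1$. For $l\ge1$, list the vectors whose first $l$ coordinates lie in $l^{-s'}\mathbb Z\cap[-1,1]$ and whose other coordinates vanish. Shrink those outside $\Theta$ radially to its boundary. Call the resulting list $\Gamma_l$. It has $b_l=(2l^{s'}+1)^l$ entries. Truncation and rounding toward zero show that every point of $\Theta$ is within $2l^{-s}$ of $\Gamma_l$.

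Let $\Omega_l$ be the set of empirical distributions of $K_l=l^{2s'}$ entries of $\Gamma_l$, repetitions allowed. Round a given $\omega$ to $\Gamma_l$ and sample $K_l$ points from the result. Computing the variance in $L_2(\mu)$ (Maurey's argument) gives
$$\min_{\omega'\in\Omega_l}\|p_\omega-p_{\omega'}\|_2\le Cl^{-s},\qquad\log|\Omega_l|\le Cl^{2s'+2}.\tag{1.2}$$

**Proposition 1.1.** Suppose that $\Lambda\{\omega:\|p_\omega-p_G\|_2\le Cl^{-s}\}\ge e^{-B}$ for every $G\in\Omega$. Put $\Delta=l^{-s}+(B+l^{2s'+2})/n$. Then, for $0<\eta<1$,
$$D_n(t^\Lambda)\le C\Delta^{(1-\eta)/2}.$$

**Proof.** First let $\hat\omega$ be the posterior mean given all $n$ observations. Write $G=G_n$, and let $\mathbb P_n$ be the empirical distribution of the observations. Following Yatracos (1985), put
$$\Phi=\{\operatorname{sign}(p_{\omega'}-p_{\omega''}):\omega',\omega''\in\Omega_l\}.$$
Let $\hat\phi$ maximize $(P_{\hat\omega}-P_G)\phi$ over $\Phi$. By (1.2),
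$$\|p_{\hat\omega}-p_G\|_1\le Cl^{-s}+(P_{\hat\omega}-P_G)\hat\phi .\tag{1.3}$$

Put $L(\omega)=\prod_\alpha(p_\omega/p_G)(X_\alpha)$. As in Zhang (2009), we handle the unequal distributions by the inequality of the arithmetic and geometric means. Together with Hoeffding's lemma it gives, for $\lambda>0$,
$$P_{\underline\theta}\big[L(\omega)e^{-n\lambda\mathbb P_n\phi}\big]\le(P_\omega e^{-\lambda\phi})^n\le e^{-n\lambda P_\omega\phi+n\lambda^2/2}.$$
Consequently,
$$W:=\sum_{\phi\in\Phi}\int L(\omega)\,e^{n\lambda(P_\omega-\mathbb P_n)\phi}\,d\Lambda$$
satisfies $P_{\underline\theta}\log W\le\log|\Phi|+n\lambda^2/2$. Jensen's inequality under the posterior gives
$$\log W\ge\log\Lambda(L)+n\lambda(P_{\hat\omega}-\mathbb P_n)\hat\phi .$$
Restrict $\Lambda$ to the set in the hypothesis and use Jensen's inequality again. By Lemma 1.1, $P_{\underline\theta}\log\Lambda(L)\ge-B-Cnl^{-s}$. The choice $\lambda=\sqrt\Delta$ now yields $P_{\underline\theta}[(P_{\hat\omega}-\mathbb P_n)\hat\phi]\le C\sqrt\Delta$.

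Hoeffding's lemma also gives $P_{\underline\theta}\max_\Phi(\mathbb P_n-P_G)\phi\le(2\log|\Phi|/n)^{1/2}$. By (1.3),
$$P_{\underline\theta}\|p_{\hat\omega}-p_G\|_1\le C\sqrt\Delta .$$
Apply this bound to $X^{(\alpha)}$. Deleting one parameter changes $p_{G_n}$ by at most $2/n$ in $L_1$. Lemma 1.1, Jensen's inequality and (1.1) complete the proof. //

## 2. Estimators induced by two hyperpriors.

**Lemma 2.1.** Let $\xi=(1-\epsilon)\xi_0+\epsilon\xi_1$ be a mixture of priors on $\Theta^n$, with $\epsilon\le1/2$. The Bayes estimators $t$ and $t^0$ against $\xi$ and $\xi_0$ satisfy $P_{\underline\theta}\|t_\alpha-t_\alpha^0\|^2\le C^n\epsilon$ for all $\alpha$ and $\underline\theta$.

**Proof.** Let $Z_i$ be the marginal likelihood under $\xi_i$. The squared difference is at most four times the posterior probability of the second component, and hence at most $8\epsilon Z_1/Z_0$. By Jensen's inequality, $1/Z_0$ is at most the $\xi_0$-mean of the reciprocal likelihood. Now use $\mu(p_\theta p_{\theta'}/p_{\theta''})\le C$ for each observation. //

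We shall apply the lemma with $C^n\epsilon$ exponentially small and with $\xi_0$ involving only the first $O(n)$ coordinates. Each of the $O(n^2)$ coordinates to be computed is then given by a ratio of positive integrals:
$$t^0_{\alpha j}+2=\frac{\int(\theta_{\alpha j}+2)\prod_ip_{\theta_i}(X_i)\,d\xi_0}{\int\prod_ip_{\theta_i}(X_i)\,d\xi_0}.\tag{2.1}$$
Outside an event of exponentially small probability, all data coordinates used are at most $n$ in absolute value. Rounding them to sufficiently many places changes each integral by an exponentially small relative amount. To prove feasibility, it therefore suffices to approximate these integrals with any prescribed inverse polynomial relative error and failure probability. The output coordinates are clipped to $[-1,1]$.

Let $U_l$ be the law of the probability on $\Gamma_l$ whose weight vector is uniform on the simplex. Define
$$\Lambda_1\propto\sum_{l\ge1}2^{-b_l}U_l .$$
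This hyperprior has full support, since the mesh of $\Gamma_l$ tends to zero.

**Theorem 2.1.** The estimator $t^{\Lambda_1}$ is admissible and feasible, and $D_n(t^{\Lambda_1})=O((\log n)^{-s/3})$.

**Proof.** Round $G$ to a weight vector on $\Gamma_l$, and contract the simplex toward this vector by the factor $l^{-s}$. The image has $U_l$-probability $l^{-s(b_l-1)}$, and on it $\|p_\omega-p_G\|_2\le Cl^{-s}$. Proposition 1.1 thus applies with $B=Cb_l(1+\log l)$. Take the largest $l$ with $b_l\le\sqrt n$. It is of order $\log n/\log\log n$, and the regret bound follows with $\eta=1/4$.

For feasibility, use Lemma 2.1 to discard the levels with $b_l>C_2n$, where $C_2$ is a large constant. Each integral in (2.1) becomes an explicit positive combination of integrals $\int\prod_{i=1}^nL_i(w)\,dw$ over simplices of dimension $O(n)$. Here the $L_i$ are linear forms with positive coefficients, which we round to rationals with negligible relative error. Such an integral is the volume of the polytope
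$$\{(w,z):w\text{ in the simplex},\ 0\le z_i\le L_i(w)\text{ for }1\le i\le n\}.$$
By Dyer, Frieze and Kannan (1991), the volume of a full dimensional polytope given by rational inequalities can be approximated with relative error and failure probability $\epsilon$, in randomized time polynomial in $1/\epsilon$ and the length of its description. //

Next let $\zeta=\sum_{l\ge1}2^{-l}\,\mathrm{Uniform}(\Gamma_l)$, and let $\Lambda_2$ be the Dirichlet hyperprior with parameter $\zeta$. This is a hyperprior of the kind proposed by Majumdar.

**Theorem 2.2.** The estimator $t^{\Lambda_2}$ is admissible and has polynomial regret. If $\mathrm{NP}\subset\mathrm{BPP}$, it is feasible.

**Proof.** By Sethuraman (1994), a draw from $\Lambda_2$ has iid atoms with law $\zeta$ and weights $V_i\prod_{j<i}(1-V_j)$. The $V_i$ are iid uniform variables, independent of the atoms.

Given $G$, choose $\omega'\in\Omega_l$ by (1.2), and write $K=K_l$. With probability at least $(2^lb_lK^3)^{-K}$, the first $K$ atoms are those of $\omega'$ and
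$$0\le(K-i+1)^{-1}-V_i\le K^{-3}\qquad(i\le K).$$
Each of the first $K$ weights is then within $K^{-2}$ of $1/K$, so $\|p_\omega-p_{\omega'}\|_2\le C/K$. Proposition 1.1 applies with $B=Cl^{2s'+2}$. The choice $l=\lfloor n^{1/(4s'+4)}\rfloor$ gives polynomial regret.

The compound prior is the urn of Blackwell and MacQueen (1973). In it, $\theta_i$ copies any given predecessor with probability $1/i$, and otherwise is a fresh draw from $\zeta$. The probability that some fresh draw uses a level $l>C_2n$ is at most $n2^{-C_2n}$. For a large integer $C_2$, Lemma 2.1 allows us to exclude this event.

A history of the urn is now a string of polynomial length. Each integral in (2.1) is, up to a common factor, a sum over histories of positive terms. The logarithms of these terms are polynomially bounded and can be computed to any polynomial number of digits in polynomial time. Scale and round the terms to integers $W(h)$. Their sum counts the pairs $(h,i)$ with $1\le i\le W(h)$, and is thus the number of inputs accepted by a polynomial size circuit.

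By Stockmeyer (1985), such a number can be approximated with relative error and failure probability $\epsilon$ in randomized time polynomial in the circuit size and $1/\epsilon$, given an NP oracle. If $\mathrm{NP}\subset\mathrm{BPP}$, the oracle can be simulated with negligible error. //

Theorem 2.2 and Theorem 5.1 of Chapter 1 together give the equivalence announced in the introduction.

**Corollary 2.1.** For $\Theta=\Theta_s$, the following are equivalent.

(a) Some admissible feasible estimator has polynomial regret.

(b) The Dirichlet estimator $t^{\Lambda_2}$ is feasible.

(c) $\mathrm{NP}\subset\mathrm{BPP}$.

## 3. A series estimator.

**Theorem 3.1.** For every $\eta>0$ there is a feasible estimator $t^\circ$ with
$$\bar D_n(t^\circ)=O(n^{-2s/(2s+1)+\eta}),\qquad D_n(t^\circ)=O(n^{-s/(2s+1)+\eta}).$$

**Proof.** Fix a small rational $\epsilon>0$. Put $[\kappa]=\prod_j(j+1)^{\kappa_j}$, $W=n^{1/(2s+1)}$ and $\mathcal I=\{\kappa:[\kappa]\le W\}$. Then $|\kappa|\le\log_2[\kappa]$, and
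$$|\mathcal I|\le W^{1+\epsilon}\prod_j\big(1-(j+1)^{-1-\epsilon}\big)^{-1}\le CW^{1+\epsilon}.$$
For $\theta\in\Theta$,
$$\sum_\kappa[\kappa]^{2s}(P_\theta h_\kappa)^2=\exp\Big(\sum_j(j+1)^{2s}\theta_j^2\Big)\le C,$$
and by convexity the same bound holds for mixtures. Hölder's inequality and hypercontractivity, with exponent close to $2$, give $P_\theta h_\kappa^2\le CW^\epsilon$ for $\kappa\in\mathcal I$. Define
$$\hat p_\alpha=\sum_{\kappa\in\mathcal I}\Big(\frac1{n-1}\sum_{i\ne\alpha}h_\kappa(X_i)\Big)h_\kappa .$$
Let $p=p_{G_n}$ under $P_{\underline\theta}$, and $p=p_\omega$ under $P_\omega^n$. Put $F=\hat p_\alpha-p$. In either case the preceding bounds give
$$E(\|F\|_2^2+\|\nabla F\|_2^2)\le C(W^{1+3\epsilon}/n+W^{-2s+\epsilon})\le Cn^{-2s/(2s+1)+3\epsilon}.$$

Let $t_\alpha^\circ$ be the projection on the unit ball of $\nabla\hat p_\alpha/\max(\hat p_\alpha,n^{-\epsilon})$, evaluated at $X_\alpha$. Where $p\ge n^{-\epsilon}$, its distance from $\nabla p/p$ is at most $n^\epsilon(|F|+\|\nabla F\|)$.

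By (1.1) of Chapter 1, outside an event of probability $O(1/n)$ we have $p(X_\alpha)\ge n^{-\epsilon}$ and the density of $X_\alpha$, evaluated at $X_\alpha$, is at most $n^\epsilon$. Since $F$ is independent of $X_\alpha$,
$$E\|t_\alpha^\circ-(\nabla p/p)(X_\alpha)\|^2\le Cn^{-2s/(2s+1)+6\epsilon}.$$
This and (1.1) give both rates. The estimator is feasible because its formula involves polynomially many Hermite polynomials of degree $O(\log n)$, and a denominator of at least $n^{-\epsilon}$. //

**Remark 3.1** (The accuracy exponent). The estimators whose risk is everywhere at most that of $t^\circ$ form a convex subset of $L_2(\mu^n;H^n)$, which is closed by Fatou's lemma. Let $t^*$ be its unique element of least norm. The squared norm is $nR_n(\cdot,0)$, so $t^*$ is admissible, and it inherits both regret bounds.

By the triangle inequality through $\tau_\omega$, an algorithm for $t^\circ$ evaluates $t^*$ in the mean to accuracy $n^{-s/(2s+1)+\eta}$. Since $s/(2s+1)\to1/2$, the number $1/2$ in condition (A) of the main theorem cannot be replaced by a smaller number valid for all $s$, unless $\mathrm{NP}\subset\mathrm{BPP}$. For fixed $s$, we have determined neither the exact accuracy threshold nor the best power of $\log n$ in the regret.

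# CHAPTER 3
# THE EMPIRICAL BAYES PROBLEM

Suppose now that the parameters are iid with unknown law $\omega$, and that $t_n(X_1,\dots,X_n)$ estimates $\theta_n$. Admissibility refers to the risk as a function of $\omega$. The maximal regret is $\sup_\omega P_\omega^n\|t_n-\tau_\omega(X_n)\|^2$. Accuracy of evaluation is measured in $L_2(P_\omega^n)$, uniformly in $\omega$.

**Theorem 1.** Theorem 5.1 of Chapter 1 holds for empirical Bayes estimators, with this regret in place of $\bar D_n$. On $\Theta_s$, an admissible feasible empirical Bayes estimator with polynomial regret exists if and only if $\mathrm{NP}\subset\mathrm{BPP}$. Unconditionally, there is an admissible feasible one with regret $O((\log n)^{-s/3})$.

**Proof.** The space $\Omega$ is weakly compact, and bounded estimators have risks continuous in $\omega$. The proof of Lemma 2.1 of Chapter 1 therefore applies with $\Omega$ in place of $\Theta^n$. It shows that an admissible $t_n$ is Bayes against a hyperprior, and hence has the form (2.1) of that chapter with $\alpha=n$. In Proposition 3.1 of that chapter, take $\alpha=n$ instead of a random index. The rest of the lower bound is unchanged.

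For the constructions, take the last components of $t^{\Lambda_1}$ and $t^{\Lambda_2}$. They are unique Bayes rules in the empirical Bayes problem, and so are admissible. By symmetry, their maximal regrets equal $\bar D_n(t^{\Lambda_1})$ and $\bar D_n(t^{\Lambda_2})$. The algorithms of Chapter 2 are accurate in each component separately. //

# APPENDIX

## On an encoding with simulable marginals.

We prove Lemma 3.1 of Chapter 1. Arithmetic on the vectors $w^i$ and $z_{ij}$ below is modulo two.

*The shared system.* Introduce $2k$ parties. The *view* of party $i$ consists of a vector $w^i$ of the same length as $w$, and vectors $z_{ij}$, $j\ne i$, of the same length as $e$. Impose the equations
$$z_{ij}+z_{ji}=B(w^i,w^j)+B(w^j,w^i)\qquad(i<j),\tag{1}$$
$$\sum_{j\ne i}z_{ij}=B(w^i,w^i)+e\,1_{\{i=1\}}\qquad(1\le i\le2k).\tag{2}$$
Each $z_{ij}$ occurs exactly twice. The sum of all the equations therefore says that $\sum_iw^i$ solves the original system. By uniqueness, $\sum_iw^i=w$.

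*Extension of local solutions.* Fix $w^1,\dots,w^{2k}$ with sum $w$, and a proper, possibly empty, subset $U$ of the parties. Suppose that the vectors $z_{ij}$ with $i\in U$ satisfy (1) for pairs within $U$, and (2) for $i\in U$. We claim that they extend to a solution of (1) and (2).

Equation (1) determines $z_{ji}$ for $j\notin U$ and $i\in U$. Choose $i_0\notin U$. For pairs of parties outside $U\cup\{i_0\}$, choose any values satisfying (1). For each party $j$ outside this set, choose $z_{ji_0}$ to satisfy (2), and then $z_{i_0j}$ to satisfy (1). Only equation (2) at $i_0$ remains. It holds because the sum of all the equations holds. This proves the claim.

*Simulation of views.* Draw $(w^i)$ uniformly subject to $\sum w^i=w$. Then draw $(z_{ij})$ uniformly from the affine space of solutions of (1) and (2), which is nonempty by the claim.

For a proper subset $U$, the vectors $w^i$, $i\in U$, are independent and uniform. Given all the $w^i$, the claim shows that restriction to $U$ is an affine map onto the space of local solutions. The restriction is therefore uniform on that space, and the space depends only on $(w^i)_{i\in U}$. Thus the views in $U$ can be sampled by Gaussian elimination, without knowledge of $w$.

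*Reduction to constraints on signs.* For each scalar equation in (1) and (2), build a circuit of XOR and AND gates computing its nonconstant part. Take as variables the bits of the views, the values of all gates, and the $k$ bits $w_1^{2i-1}+w_1^{2i}$. List these last $k$ bits first. Add constant variables if necessary, so that the number $m$ of variables is at least $v+k$.

Represent a bit $z$ by $y=(-1)^z$. An XOR gate, an AND gate and a prescribed value are expressed, respectively, by
$$y''-yy'=0,\qquad2y''-1-y-y'+yy'=0,\qquad y\mp1=0 .$$
We obtain at most $2m$ constraints $g(y)=0$. Each $g$ has degree at most two, and integer coefficients whose absolute values sum to at most six. Every sign vector satisfying the constraints has $y_1\cdots y_k=(-1)^{w_1}$.

Let $Q$ be the law of the sign vector generated by the random views above. Each variable is a function of at most two views. Fewer than $k$ variables therefore involve a proper subset of the $2k$ parties, and can be sampled without $w$.

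*The polynomial.* Put
$$V_0(y)=\sum_{j\le m}(y_j^2-1)^2+\sum_gg(y)^2 .$$
It vanishes $Q$-a.s., which completes the proof of (ii). The absolute values of its coefficients sum to at most $4m+72m$.

Finally, suppose that $V_0(y)\le\delta^2$, and let $\bar y=\operatorname{sign}y$. Then $|y_j-\bar y_j|\le\delta$ for all $j$. For every constraint,
$$|g(\bar y)|\le\delta+6(2\delta+\delta^2)<1 .$$
Since $g(\bar y)$ is an integer, it is zero. This proves (i). //
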